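\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Rl}{\mathcal{R}_{\mathrm{loc}}}
\newcommand{\Rg}{\mathcal{R}_{\mathrm{glob}}}
\begin{document}

\title{A Hierarchy of Interference Alignment Thresholds in Multi-Cell MIMO-CDMA Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the capacity of interfering MIMO-CDMA uplinks whose users may adapt arbitrary codes to the fading. Gaussian spreading and i.i.d.\ Rayleigh fading are redrawn together in every block, power is constrained per block, and no user knows the spreading sequences of the others. Let $\beta$ be the number of users per chip in a cell, and let $\mu$ be the ratio of transmit to receive antennas. The main result is that the sum spectral efficiency of two cells with equal gains is a staircase. Take the many-user limit, optimize the coherence time, and let $\mu\to0$ with $\mu^{-d}\ll\beta\ll\mu^{-d-1}$ for an integer $d\ge1$. The result is $\frac{2d}{d+1}\ln(1+\mathrm{SNR})$, up to an absolute additive constant. Each step is attained by tensor powers of a user's own cross channel. For any fixed number of cells and any spreading factor, we also prove that knowledge of one's own fading has vanishing value when $\mu\to0$ and $\beta\mu^2\to0$.
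\end{abstract}

\section{Introduction}
Code-division multiple access (CDMA) lets many users share a receiver, and multiple-input multiple-output (MIMO) transmission multiplies the dimensions that they share. When the two are combined in a cellular network, a main obstacle is the interference from other cells.

Mantravadi et al.\ \cite{MVV} analyzed a single MIMO-CDMA cell with Gaussian symbols. Takeuchi and Tanaka \cite{TT} treated arbitrary symbol vectors by extending the replica analysis of CDMA \cite{Tanaka,GV}, whose scalar formula has since been proved \cite{RP,BMDK}. They argued that the channel decouples twice, first across users and then across antennas. Girnyk et al.\ \cite{GVR} applied the replica method to MIMO channels with interferers. In these analyses the symbols are independent of the spreading and the fading. However, a user knows its own spreading sequence and can often measure its own fading. To find the capacity of a network, one must decide whether codes can use this knowledge to escape the decoupled description.

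Interference alignment \cite{CJ} suggests that they can. Suh and Tse \cite{ST} showed, for certain structured channels, that cells with many users approach their interference-free degrees of freedom. Alignment has also been obtained with global knowledge of time-varying MIMO channels \cite{SY}, and by selecting among a number of users that is exponential in the number of antennas \cite{JPS}. On the converse side, there are bounds for linear schemes \cite{LO} and for transmitters with imprecise or no channel knowledge \cite{DJ,SKD}. General Gaussian networks have no computable capacity formula \cite{Unc}. To our knowledge, it has not been determined how many users are needed to align interference at a large antenna array.

In this paper, we answer this question for block Rayleigh fading, with Gaussian spreading sequences that are private to the users and with a per-block power constraint. Write the load as $\beta=\mu^{-\alpha}$, where $\mu\to0$ is the antenna ratio and $\alpha>1$ is not an integer. For two cells with equal gains, in the many-user limit and with the best coherence time, the sum spectral efficiency is
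\begin{equation}\label{stair}
\frac{2\lfloor\alpha\rfloor}{\lfloor\alpha\rfloor+1}\ln(1+\mathrm{SNR})+O(1).
\end{equation}
The converse covers all codes, even when every user knows all the fading. Below the first jump, at $\alpha=2$, we prove a decoupling theorem which requires no many-user limit and covers arbitrary networks. At the other end, a sufficiently large polynomial load gives any fixed number of cells nearly their interference-free rates, at every signal-to-noise ratio (SNR). The replica method is not used.

\section{Model}
We consider $J$ cells with $K=\beta L$ users each, where $L$ is the spreading factor and $\beta$ is a positive integer. A user has $M$ antennas, a base station has $N\ge M$ antennas, and $\mu=M/N$. Time is divided into blocks of $\tau$ symbols. In block $t$, station $i$ receives
\begin{equation}\label{model}
y_{i,t}=\sum_k\sqrt{g_{ij(k)}}\;s^k_t\otimes H^k_{i,t}x^k_t+z_{i,t}
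\end{equation}
in $\C^L\otimes\C^N\otimes\C^\tau$. Here $j(k)$ is the cell of user $k$, $g_{ij}\ge0$ is a path gain, and $x^k_t\in\C^M\otimes\C^\tau$. The entries of the spreading sequences $s^k_t\in\C^L$, the $N\times M$ matrices $H^k_{i,t}$, and the noise are independent circular Gaussian variables of variances $1/L$, $1/N$, and $1$. The stations know all sequences and matrices. For $J=\tau=1$, this is the channel of \cite{TT} with rich scattering.

A code spans $n$ blocks, that is, $D=nLN\tau$ receive dimensions. Each user has an independent message for its own station, and an independent random seed which is known to the stations. For every block and every channel realization we require
\[
\E\|x^k_t\|^2\le PN\tau/\beta,
\]
where the average is over the message and the seed. Thus $P$ is the SNR of a cell. The spectral efficiency $R_j$ is the total number of nats sent by cell $j$, divided by $D$.

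We compare three capacity regions for $(R_1,\ldots,R_J)$:
\[
\mathcal{R}_0\subset\Rl\subset\Rg .
\]
For $\mathcal{R}_0$, a user knows only its own spreading sequences. For $\Rl$, it also knows its own matrices to all stations. For $\Rg$, it also knows the matrices of all other users. This knowledge is exact and noncausal.

An operator on one tensor factor is identified with its product with identities. We write $\tr_1$ for the partial trace over the first factor, $[\cdot]_+$ for the positive part, and $\Sym^d$ for the space of symmetric tensors of order $d$. In the polar decomposition $H=U|H|$ of a Gaussian matrix, $U$ is a uniformly distributed isometry independent of $|H|$. We use the standard tail bounds on its extreme singular values \cite{Ver}, and the identity $\E(H^*H)^2=(1+\mu)I$.

\section{Decoupling Analysis of MIMO-CDMA}
The spreading sequence and the channel matrix both enter (\ref{model}) as a Gaussian matrix acting on one tensor factor. To treat them together, we consider $K'$ users and
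\begin{equation}\label{abstract}
y_t=\sum_k G^k_tw^k_t+z_t\in\C^a\otimes\mathcal{W},\quad t=1,\ldots,n.
\end{equation}
The $G^k_t$ are independent $a\times r$ matrices with i.i.d.\ $\mathcal{CN}(0,1/a)$ entries, $r\le a$, and $D=na\dim\mathcal{W}$. User $k$ has a state $\xi^k$, known to the receiver, which includes $G^k=(G^k_t)_t$. The pairs $(\xi^k,w^k)$ are independent of each other and of the noise. The input $w^k$ may depend on $\xi^k$ in any way, subject to two conditions.
\begin{itemize}
\item We have $w^k_t\in\C^r\otimes\mathcal{W}^k_t$, where the subspaces $(\mathcal{W}^k_t)_t$ are determined by $\xi^k$ and independent of $G^k$. They have dimension $b=\zeta\dim\mathcal{W}$, and their projectors have mean $\zeta I$.
\item We have $\E[\|w^k_t\|^2|G^k]\le p^k_t$ for constants with $\sum_{k,t}p^k_t\le pD$.
\end{itemize}
Let $\tilde y$ be the output when the same inputs pass through fresh independent copies $\tilde G^k_t$ of the matrices.

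\begin{lemma}\label{rot}
Put $\varepsilon=K'\zeta r^2/a^2+r/a$. With an absolute constant $C$,
\[
\bigl|I(w;y|\xi)-I(w;\tilde y|\xi,\tilde G)\bigr|
\le CD\,[1+\ln(1+p)]\,\varepsilon^{1/6}.
\]
\end{lemma}

\begin{IEEEproof}
We rotate $G$ into $\tilde G$ in small steps. Each step is hidden by erasing a few receive directions. Every mutual information below is conditioned on the states and on all matrices, subspaces, and labels that we introduce.

We have $\E\|G^k_t\|^2\le C_0$ for an absolute constant. Put $\ell=1+\ln(1+C_0p)$. The conditional variances of the users add, so the Gaussian entropy bound gives the following fact.

\emph{(F)} Let a random subspace of dimension $D'$ be independent of the transmitting users, and let its projector have mean $(D'/D)I$. Then the output in this subspace adds at most $D'\ell$ nats to the information in any orthogonal component.

In particular, we may assume that $\varepsilon$ is below a small absolute constant.

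Put $G(\phi)=G\cos\phi+\tilde G\sin\phi$, and let $\mathcal{I}(\phi)$ be the mutual information with the matrices $G(\phi)$. Fix $\phi$ and $|\theta|\le\pi/4$. The matrices $G^0=G(\phi)$ and $\dot G=G(\phi+\pi/2)$ are independent, and
\[
G(\phi+\theta)=G^0\cos\theta+\dot G\sin\theta .
\]
Give each user independently the label $0$ with probability $\lambda_0$ and the label $1$ with probability $\lambda_1$, and silence it otherwise. Label $0$ means the matrix $G^0\cos\theta$, and label $1$ means $G(\phi+\theta)$. Let $F(\lambda_0,\lambda_1)$ be the resulting mutual information.

Take $q=\lceil\varepsilon^{2/3}a/r\rceil$, so that $\delta=qr/a$ lies in $[\varepsilon^{2/3},2\varepsilon^{2/3}]$. For each $t$, draw an independent uniform flag $T^0_t\subset\cdots\subset T^{q+1}_t\subset\C^a$ with $\dim T^j_t=jr$. Define $F^-$ like $F$, but with the subspaces $T^q_t\otimes\mathcal{W}$ projected out. By (F),
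\begin{equation}\label{erase}
0\le F-F^-\le\delta D\ell .
\end{equation}

We now fix a user $k$, and write $w$ for its input. Let $v$ be the noise plus the signals of the others. Let $y^0$ and $y^1$ be the outputs when this user has label $0$ and label $1$. For a family $T=(T_t)$, write $y/T$ for $y$ with the subspaces $T_t\otimes\mathcal{W}^k_t$ projected out. For $j<q$, put
\[
A=T^j+\operatorname{ran}\dot G,\qquad B=T^j+\operatorname{ran}G^0,
\]
using the matrices of user $k$. Then $y^1/A=y^0/A$ and $y^0/B=v/B$. Almost surely $A\cap B=T^j$, so that $y^0/T^j$ is equivalent to the pair $(y^0/A,v/B)$. Since $w$ and $v$ are conditionally independent,
\begin{align}
&I(w;y^0/T^q)-I(w;y^1)\nonumber\\
&\quad\le I(w;y^0/T^j)-I(w;y^0/A)=I(w;v/B\,|\,y^0/A)\nonumber\\
&\quad\le I\bigl(w,y^0/A;\,v/B\,\big|\,v/(A+B)\bigr)\nonumber\\
&\quad=I\bigl(v/A;\,v/B\,\big|\,v/(A+B)\bigr).\label{cmi}
\end{align}
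The code of user $k$ does not appear in the last expression.

Let $\varphi_j$ be the information that $v/T^j$ carries about the other users. The subspaces $A$, $B$, and $A+B$ are uniformly distributed, and are independent of those users and of $\mathcal{W}^k$. By the chain rule, (\ref{cmi}) equals
\begin{equation}\label{second}
2\varphi_{j+1}-\varphi_j-\varphi_{j+2}+I\bigl(z/A;z/B\,\big|\,z/(A+B)\bigr).
\end{equation}
The last term is $-nb\,\E\ln\prod_i\sin^2\alpha_i$, where the $\alpha_i$ are the principal angles between $A_t\ominus T^j_t$ and $B_t\ominus T^j_t$. This product is a ratio of two $r\times r$ Wishart determinants, with $a'-r$ and $a'=a-jr$ degrees of freedom. With the digamma function $\psi$, the term therefore equals
\[
nb\sum_{i=0}^{r-1}[\psi(a'-i)-\psi(a'-r-i)]\le 2nbr^2/a .
\]
The other terms of (\ref{second}) telescope, as in the pinning argument of \cite{Mon}. Their sum over $j<q$ is at most $\varphi_q-\varphi_{q+1}\le nrb\ell$, by (F). Averaging over $j$, we obtain
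\[
I(w;y^0/T^q)-I(w;y^1)\le 3nbr^2\ell/(\delta a).
\]
The derivative $\partial F/\partial\lambda_i$ is the sum of $I(w;y^i)$ over the users. The observation defining $F^-$ is a function of $y/T^q$. Hence
\begin{equation}\label{pde}
\partial F^-/\partial\lambda_0-\partial F/\partial\lambda_1\le3\varepsilon D\ell/\delta .
\end{equation}

Integrating along the line $\lambda_0+\lambda_1=u$ and using (\ref{pde}),
\begin{align*}
F(u,0)-F(0,u)\le{}&\int_0^u\frac{\partial(F-F^-)}{\partial\lambda_0}(u-\lambda,\lambda)\,d\lambda\\
&+3\varepsilon D\ell/\delta .
\end{align*}
We average over $u\in[1-\kappa,1]$ with $\kappa=\varepsilon^{1/3}$, and integrate first in $u$. By (\ref{erase}), the integral contributes at most $\delta D\ell/\kappa$. An additional independent interferer decreases $I(w;y^0)$, so $F(u,0)$ is concave and $F(u,0)\ge uF(1,0)$. Also $F(0,u)\le F(0,1)$. Therefore
\[
F(1,0)-F(0,1)\le(\kappa+\delta/\kappa+3\varepsilon/\delta)D\ell\le6\varepsilon^{1/3}D\ell .
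\]

The derivative of mutual information with respect to the logarithm of the SNR is the minimum mean-square error of the noiseless output \cite{GSV}, which is at most $D$. Thus $\mathcal{I}(\phi)\le F(1,0)-D\ln\cos^2\theta$, and
\[
\mathcal{I}(\phi)-\mathcal{I}(\phi+\theta)\le 2\theta^2D+6\varepsilon^{1/3}D\ell .
\]
We pass between $\phi=0$ and $\phi=\pi/2$, in either direction, in $\lceil\varepsilon^{-1/6}\rceil$ equal steps.
\end{IEEEproof}

Applying the lemma to the fading gives our first result.

\begin{theorem}\label{collapse}
There is an absolute constant $C$ with the following property, for all values of the parameters. If $(R_i)\in\Rl$, then $([R_i-\Delta_i]_+)\in\mathcal{R}_0$, where
\[
\Delta_i=C\Bigl[1+\ln\Bigl(1+P\sum_jg_{ij}\Bigr)\Bigr](J\beta\mu^2+\mu)^{1/6}.
\]
\end{theorem}

\begin{IEEEproof}
By Fano's inequality, $DR_i$ is at most, up to $o(D)$, the information that $y_i$ carries about cell $i$. This is the information about all users, minus the information about the other cells given the inputs of cell $i$. We apply Lemma~\ref{rot} to both terms, with $G=H_i$, $w=\sqrt g\,s\otimes x$, $\mathcal{W}^k_t=s^k_t\otimes\C^\tau$, and $\zeta=1/L$. Replacing the fading by an independent copy thus loses at most $D\Delta_i$.

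After this replacement, the old matrices are simply part of the seeds. Regard $n$ blocks as one use of a memoryless channel whose inputs are the old messages, with new seeds for every use. Random coding achieves the new mutual informations when each station decodes its own users and treats the others as noise.
\end{IEEEproof}

The proof also applies without spreading, that is, for $L=1$ and $s^k_t=1$. For single-antenna users, it shows that local channel knowledge has vanishing value when $N\to\infty$ and $K=o(N^2)$.

\section{Spectral Analysis of MIMO}
Beyond this range, we must find how much a user can hide in a given receive subspace. Fix an integer $d\ge1$ and $0<\epsilon\le1$. For $0\preceq\Pi\preceq I$ on $\C^N\otimes\C^\tau$, put $\Theta=N^{-1}\tr_1\Pi$ and
\[
X_\epsilon(H)=H^*\Pi H-d\,\Theta-\epsilon I\quad\text{on }\C^M\otimes\C^\tau .
\]
The mean of $H^*\Pi H$ is $\Theta$. The next lemma shows that $d$ times this mean is exceeded on only a fraction $O(\mu^d)$ of the transmit dimensions. It is an analytic counterpart of Macaulay's bound on the growth of spaces of polynomials \cite{Mac}.

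\begin{lemma}\label{fock}
For a uniform $N\times M$ isometry $U$,
\[
\E\tr[X_\epsilon(U)]_+\le C_{d,\epsilon}\,M\tau\,\mu^d,
\]
where $C_{d,\epsilon}$ depends only on $d$ and $\epsilon$.
\end{lemma}

\begin{IEEEproof}
Since $X_\epsilon(U)\preceq I$, we may assume that $\mu$ is small in terms of $d$ and $\epsilon$. We first treat $H=(z_{l\alpha})/\sqrt N$ with i.i.d.\ $\mathcal{CN}(0,1)$ entries. We regard $X=X_\epsilon(H)$ as a multiplication operator on the Gaussian $L^2$ space of functions with values in $\C^M\otimes\C^\tau$.

Let $\mathsf{a}_{l\alpha}=\partial/\partial z_{l\alpha}$ and $\mathsf{b}_{l\alpha}=\partial/\partial\bar z_{l\alpha}$. These are two commuting families of annihilation operators, with $z=\mathsf{a}^*+\mathsf{b}$ and $\bar z=\mathsf{b}^*+\mathsf{a}$. Let $\mathcal{F}_j$ be the span of the Hermite polynomials of bidegree $(j,j)$. In the usual Fock representation,
\[
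\mathcal{F}_j\simeq\Sym^j(\C^N\otimes\C^M)^{\otimes2}\otimes\C^M\otimes\C^\tau .
\]
There $\mathsf{a}^*_u\mathsf{a}_v$ is the sum of $j$ copies of the matrix unit $\mathsf{e}_{uv}$, one on each factor of the first symmetric power. The operator $\mathsf{b}^*_u\mathsf{b}_v$ acts likewise on the second. With the $\tau\times\tau$ blocks $\Pi_{ll'}$ of $\Pi$,
\begin{align*}
H^*\Pi H=\Theta+\frac1N\sum\bigl(&\mathsf{a}^*_{l'\alpha'}\mathsf{a}_{l\alpha}+\mathsf{b}^*_{l\alpha}\mathsf{b}_{l'\alpha'}+\mathsf{a}_{l\alpha}\mathsf{b}_{l'\alpha'}\\
&+\mathsf{b}^*_{l\alpha}\mathsf{a}^*_{l'\alpha'}\bigr)\,\mathsf{e}_{\alpha\alpha'}\otimes\Pi_{ll'} .
\end{align*}
We bound the four sums, including the factor $1/N$, on $\mathcal{F}_j$.

The first consists of $j$ copies of $N^{-1}\Pi^{\mathsf{T}}\otimes\mathsf{S}$. Here $\Pi^{\mathsf{T}}$ is the partial transpose on $\C^N$, and $\mathsf{S}$ exchanges two copies of $\C^M$. The maps
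\[
A\mapsto(\tr A)I\pm A^{\mathsf{T}}=\tfrac12\sum_{l,l'}(\mathsf{e}_{ll'}\pm\mathsf{e}_{l'l})A(\mathsf{e}_{ll'}\pm\mathsf{e}_{l'l})^*
\]
are completely positive \cite{WH}, so that $\pm\Pi^{\mathsf{T}}\preceq N\Theta$. Since $\mathsf{S}$ has eigenvalues $\pm1$, the first sum is at most $j\Theta$.

The second consists of $j$ copies of $N^{-1}\Pi\otimes\sum\mathsf{e}_{\alpha\alpha'}\otimes\mathsf{e}_{\alpha\alpha'}$. It is at most $j\mu I$.

The third maps $\mathcal{F}_j$ to $\mathcal{F}_{j-1}$. Its coefficients $V=\mathsf{e}_{\alpha\alpha'}\otimes\Pi_{ll'}$ satisfy $\sum VV^*=M\tr_1\Pi^2\preceq MNI$. Also $\sum_{u,v}\|\mathsf{a}_u\mathsf{b}_vf\|^2=j^2\|f\|^2$ on $\mathcal{F}_j$. By the Cauchy--Schwarz inequality, its norm is at most $j\sqrt\mu$. The fourth sum is the adjoint of the third.

Let $\Lambda_j$ project onto $\mathcal{F}_0\oplus\cdots\oplus\mathcal{F}_j$. For $j\le d-1$, the compression $A_j=\Lambda_jX\Lambda_j$ therefore satisfies
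\[
A_j\preceq(3d\sqrt\mu-\epsilon)\Lambda_j\preceq-\tfrac\epsilon2\Lambda_j .
\]
Let $S$ be the spectral projector of $X$ on an interval $[0,m]$, and let $Y=\Lambda_jS$. Since $X$ changes the degree by at most one,
\[
Y(XS)-A_jY=Z,\qquad Z=\Lambda_jX(\Lambda_{j+1}-\Lambda_j)S .
\]
As in the Davis--Kahan theorem \cite{DK}, the solution is $Y=\int_0^\infty e^{uA_j}Ze^{-uXS}du$. It follows that
\[
\|\Lambda_jS\|\le(2d\sqrt\mu/\epsilon)\,\|\Lambda_{j+1}S\| .
\]
Iteration gives $\|\Lambda_jS\|\le(2d\sqrt\mu/\epsilon)^{d-j}$ for $j\le d$. The space $\mathcal{F}_0$ consists of the constant functions, so that $\E[X1_{[0,m]}(X)]=\Lambda_0XS\Lambda_0$. The norm of this matrix is at most
\[
\bigl[(d+\epsilon)\|\Lambda_0S\|+\sqrt\mu\,\|\Lambda_1S\|\bigr]\|\Lambda_0S\|=O(\mu^d).
\]
Letting $m\to\infty$ proves the bound for $H$.

We return to $U$. The inequality $\sqrt x\ge(3x-x^2)/2$ shows that the scalar matrix $\E|H|$ is at least $1-\mu/2$. Hence $\E[H^*\Pi H|U]\succeq(1-\mu)U^*\Pi U$, and $X_{2\epsilon}(U)\preceq\E[X_\epsilon(H)|U]$ for $\mu\le\epsilon$. The function $\tr[\cdot]_+$ is monotone and convex, so Jensen's inequality completes the proof.
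\end{IEEEproof}

We turn this estimate into one for determinants. For $\tau\times\tau$ matrices $B\succ0$, put $c(B)=\tr B-\tau-\ln\det B$. For $\Gamma_1,\ldots,\Gamma_K\succeq0$ on $\C^M\otimes\C^\tau$, define
\[
\Psi(\Gamma)=\min_{B\succ0}\Bigl[Nc(B)+\frac1L\sum_k\ln\det(I+B\Gamma_k)\Bigr].
\]
This has the form of the free energy in \cite{TT}, with $c$ as its Kullback--Leibler term. A minimizer exists and satisfies the fixed-point equation
\begin{equation}\label{fp}
\frac1{LN}\sum_k\tr_1\rho_k=I-B,
\end{equation}
where $\rho_k=I-(I+B^{1/2}\Gamma_kB^{1/2})^{-1}$. In particular, $0\preceq\rho_k\preceq I$ and $B\preceq I$. In the next two lemmas, $U_1,\ldots,U_K$ are fixed $N\times M$ isometries.

\begin{lemma}\label{home}
Let $f=(f_k)$ be independent of the spreading and the noise, with $\E f_kf_k^*=\Gamma_k$. The $f_k$ may be dependent. Then
\[
I\Bigl(f;\sum_ks^k\otimes U_kf_k+z\,\Big|\,s\Bigr)\le L[\Psi(\Gamma)+N\tau].
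\]
\end{lemma}

\begin{IEEEproof}
Give the receiver the vectors $B^{1/2}f_k+z_k$, with independent standard noises. They carry at most $\sum_k\ln\det(I+B\Gamma_k)$ nats. They also yield linear estimates of $f_k$ whose errors have second moments $B^{-1/2}\rho_kB^{-1/2}$. Subtract these estimates from the output. The remaining signal in each chip has the second moment
\[
\Sigma=L^{-1}\sum_kU_kB^{-1/2}\rho_kB^{-1/2}U_k^* .
\]
By (\ref{fp}), $\tr_1\Sigma=N(B^{-1}-I)$. By Fischer's inequality and concavity, each chip adds at most
\[
\ln\det(I+\Sigma)\le N\ln\det B^{-1}\le Nc(B)+N\tau
\]
nats.
\end{IEEEproof}

\begin{lemma}\label{det}
Put $\mathcal{E}=L^{-1}\sum_kU_k\Gamma_kU_k^*$, $\bar p=\tr\mathcal{E}/(N\tau)$, and
\[
\chi=\max_{0\preceq\Pi\preceq I}\frac1{LN\tau}\sum_k\tr[X_\epsilon(U_k)]_+ .
\]
Then
\[
\Psi(\Gamma)\le d\ln\det(I+\mathcal{E})+N\tau\bigl[1+(\epsilon+\chi)\ln(1+\bar p)\bigr].
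\]
\end{lemma}

\begin{IEEEproof}
Let $B$ and $\rho_k$ belong to $\Psi(\gamma\Gamma)$, and put $T=L^{-1}\sum_kU_k\rho_kU_k^*$. The function $\Psi(\gamma\Gamma)$ is concave in $\gamma$. By the envelope theorem, its derivative in $\ln\gamma$ is $\tr T$ almost everywhere.

Let $\Pi$ be the spectral projector of $T+B$ on $(d,\infty)$. Using $B-dI\preceq-d(I-B)$ and (\ref{fp}), we obtain
\begin{align*}
\tr[T+B-dI]_+&\le\tr\Pi T-dN\tr\Theta(I-B)\\
&=\frac1L\sum_k\tr\rho_k(U_k^*\Pi U_k-d\,\Theta)\\
&\le N\tau(\epsilon+\chi).
\end{align*}
Since $\gamma\mathcal{E}\succeq B^{-1/2}TB^{-1/2}$, it follows that
\begin{align*}
d\tr\gamma\mathcal{E}(I+\gamma\mathcal{E})^{-1}&\ge d\tr T(T+B)^{-1}\\
&\ge\tr T-\tr T\,[I-d(T+B)^{-1}]_+\\
&\ge\tr T-N\tau(\epsilon+\chi),
\end{align*}
where the last step uses $T\preceq T+B$. The left side is the derivative of $d\ln\det(I+\gamma\mathcal{E})$ in $\ln\gamma$. We integrate from $\gamma=1/(1+\bar p)$ to $\gamma=1$. At the lower end, the choice $B=I$ gives $\Psi(\gamma\Gamma)\le\gamma\tr\mathcal{E}\le N\tau$.
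\end{IEEEproof}

\section{Evaluation of Spectral Efficiency}
We define the polygon
\[
\mathcal{D}_d=\{r_1,r_2\ge0:\ r_1+r_2/d\le1,\ r_1/d+r_2\le1\}.
\]
Its nonzero corners are $(1,0)$, $(0,1)$, and $(\frac d{d+1},\frac d{d+1})$.

\subsection{Upper bound}
We show that a cell cannot convey much more than $d$ times as much information to its own station as it leaks to the other one.

\begin{theorem}\label{upper}
Let $J=2$ and $g_{ij}=1$, and fix $d\ge1$ and $\eta>0$. Suppose that $\mu$ and $\beta\mu^{d+1}$ are sufficiently small, depending only on $d$ and $\eta$. Then, for every $P$ and $\tau$, and all sufficiently large $L$,
\[
\Rg\subset[(1+\eta)\ln(1+P)+7]\,\mathcal{D}_d .
\]
\end{theorem}

\begin{IEEEproof}
For small $\mu$ we have $\E\|H\|^2\le3/2$. Let $x$ be the inputs of cell $2$. Let $F$ and $F'$ be the informations about $x$ at stations $1$ and $2$, given the inputs of cell $1$. By Fano's inequality and the Gaussian entropy bound, up to terms which vanish with $n$,
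\begin{equation}\label{fano}
R_1\le\ln(1+3P)-F/D,\qquad R_2\le F'/D .
\end{equation}
Below, $o(1)$ refers to $L\to\infty$ and is uniform in $n$ and in the code.

Conditionally on the fading, the users are independent. We apply Lemma~\ref{rot} with $G=s$, $w=Hx$, $\zeta=1$, and $\varepsilon=(\beta+1)/L$, and then average over the fading. Replacing the spreading by a fresh copy changes $F/D$ and $F'/D$ by $o(1)$. We may thus assume that $s$ is independent of $(x,\xi)$, where $\xi$ contains the fading, the seeds, and the old spreading. From now on, every mutual information is conditioned on $\xi$. We write $H$ and $H'$ for the matrices to stations $1$ and $2$.

\emph{The other station.} Let $y$ be the output of station $1$ with cell $1$ removed. Draw $x'$ independently from the posterior of $x$ given $(y,s,\xi)$, and put
\[
e=x-x',\qquad Q_t=\frac1L\sum_k(H^k_te^k_t)(H^k_te^k_t)^* .
\]
Like $x$, the sample $x'$ is independent of $s$ given $\xi$. Hence
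\[
F=I(x;x')+I(x;y,s|x')\ge I(x;x')+I(x,x';s).
\]
Let $W=\sum_t\|\sum_ks^k_t\otimes H^k_te^k_t\|^2$. Its mean is twice the minimum mean-square error of the noiseless output, so $\E W\le2D$. If $s$ is instead drawn independently of $(e,\xi)$, the conditional mean of $\exp(-W)$ is $\prod_t\det(I+Q_t)^{-L}$. The variational formula for relative entropy gives
\begin{equation}\label{leak}
F\ge I(x;x')+L\sum_t\E\ln\det(I+Q_t)-2D .
\end{equation}
We also note that $\E\tr Q_t\le3PN\tau$.

\emph{The home station.} The value of $F'$ is unchanged if this station has its own independent spreading $s'$. Revealing $x'$ to it gives
\[
F'\le I(x;x')+\sum_tI\Bigl(e_t;\sum_ks'^k_t\otimes H'^k_te^k_t+z'_t\,\Big|\,s'_t\Bigr).
\]
Fix $t$ and omit it from the notation. Rounding the entries of $Q$ gives a discrete matrix $\hat Q$ with $Q\preceq\hat Q\preceq Q+I$. Its entropy is bounded in terms of $N$, $\tau$, and $P$, so revealing it costs $o(L)$ nats. Put
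\begin{gather*}
\Sigma_k=\E[e^ke^{k*}|\hat Q,\xi],\\
\Gamma'_k=|H'^k|\Sigma_k|H'^k|,\qquad\Gamma_k=2|H^k|\Sigma_k|H^k| .
\end{gather*}
By Lemma~\ref{home}, the block contributes at most $L[\E\Psi(\Gamma')+N\tau]+o(L)$.

Let $\kappa_k\ge1$ be the smallest number with $|H'^k|^2\preceq2\kappa_k|H^k|^2$. Then
\[
\Psi(\Gamma')\le\Psi(\Gamma)+\frac{M\tau}L\sum_k\ln\kappa_k .
\]
For small $\mu$, the event $\kappa_k>1$ has probability exponentially small in $N$. Moreover, $\E\ln^2\kappa_k\le\E\tr|H'|^2\,\E\tr|H|^{-2}$ is polynomially bounded in $N$. Since $\beta\mu\le\mu^{-d}\le N^d$ and $N\ge1/\mu$, the last sum has mean at most $N\tau/4$ once $\mu$ is small.

We now apply Lemma~\ref{det} to $\Gamma$, with the isometries of the matrices $H^k$. Here $\mathcal{E}=2\E[Q|\hat Q,\xi]$, so that $I+\mathcal{E}\preceq3(I+Q)$ and $\E\bar p\le6P$. The set of matrices $\Pi$ is compact and does not depend on $L$. By the uniform law of large numbers and Lemma~\ref{fock}, $[\epsilon+\chi-\omega]_+$ tends to zero in mean square, where
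\[
\omega=\epsilon+C_{d,\epsilon}\,\beta\mu^{d+1}.
\]
Together with $\ln(1+\bar p)\le\sqrt{\bar p}$, this gives
\[
\E(\epsilon+\chi)\ln(1+\bar p)\le\omega\ln(1+6P)+o(1).
\]
Summing over $t$ and comparing with (\ref{leak}), we obtain
\[
\frac{F'}D\le d\Bigl(\frac FD+2+\ln3\Bigr)+\frac94+\omega\ln(1+6P)+o(1).
\]
By (\ref{fano}),
\[
R_1+\frac{R_2}d\le(1+\omega)\ln(1+P)+\frac{17}4+2\ln3+\omega\ln6+o(1).
\]
We choose $\epsilon$, and then $\beta\mu^{d+1}$, so that $\omega\le\min(\eta,1/4)$. The constant is then below $7$. The second inequality follows by symmetry.
\end{IEEEproof}

\subsection{Lower bound}
The precoders below are monomials in the channel coefficients, as in \cite{CJ,ST}. Taking a complete symmetric power makes the desired signal isotropic, so that a high SNR is not needed.

\begin{theorem}\label{lower}
Fix $J\ge2$, $d\ge1$, and $0<\eta<1$, and put $d'=1+(d-1)(J-1)$. Suppose that $N$ and $\beta\mu^{d'}$ are sufficiently large, depending only on $J$, $d$, and $\eta$. For every $P$ and all gains, each of the following holds for some $\tau$ and all $L$.
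\begin{enumerate}
\item $\Rl$ contains the point $R_j=[1-1/d-\eta]_+\ln(1+g_{jj}P)$.
\item If $J=2$ and $g_{11}=g_{22}=1$, then $\Rl$ contains $(1-\eta)\ln(1+P/2)\,\mathcal{D}_d$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We take the time space $\mathcal{T}=\mathcal{S}_1\otimes\cdots\otimes\mathcal{S}_J$, with $\mathcal{S}_i=\Sym^{d-1}(\C^N)$. A user of cell $j$, whose matrices are $H_1,\ldots,H_J$, sends white Gaussian symbols in the subspace
\[
\mathcal{A}=\Bigl[\Bigl(I_M\otimes\bigotimes_{i\ne j}H_i^{\otimes(d-1)}\Bigr)\Sym^{d'}(\C^M)\Bigr]\otimes\mathcal{S}_j
\]
of $\C^M\otimes\mathcal{T}$. At a station $i\ne j$, its signal is symmetric in the antenna index and the $d-1$ indices of $\mathcal{S}_i$. All interference at station $i$ therefore lies in a fixed space $\C^L\otimes\mathcal{V}_i$, which the station projects out. This space occupies the fraction
\[
\nu=\frac{\dim\Sym^d(\C^N)}{N\dim\Sym^{d-1}(\C^N)}=\frac{N+d-1}{Nd}
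\]
of the dimensions, and $\nu\to1/d$.

Let $\Pi_{\mathcal{A}}$ project onto $\mathcal{A}$, and for user $k$ put $X_k=ss^*\otimes H_j\Pi_{\mathcal{A}}H_j^*$. At full power, the desired signal at station $j$ has the covariance $(g_{jj}P/\lambda)\sum_kX_k$, where
\[
\lambda=\frac{\beta\dim\mathcal{A}}{N\dim\mathcal{T}}\ge\frac{\beta\mu^{d'}}{d'!}.
\]
The law of $X_k$ is invariant under $U(L)\times U(N)^{J+1}$, which acts irreducibly on $\C^L\otimes\C^N\otimes\mathcal{T}$. Its moments are therefore scalar, and taking traces gives
\[
\E X_k=\frac\lambda KI,\qquad\E X_k^2\preceq\E\|s\|^4(1+\mu)\frac\lambda KI\preceq\frac{4\lambda}KI .
\]
As in \cite{AW}, the Golden--Thompson inequality bounds the expected normalized trace of $\exp(-u\sum_kX_k)$ by $\exp[-\lambda(u-2u^2)]$. Take $u=\delta/4$ with $0<\delta<1$. The expected fraction of eigenvalues of $\sum_kX_k$ below $(1-\delta)\lambda$ is then at most $\sigma=\exp(-\lambda\delta^2/8)$. By interlacing, cell $j$ achieves
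\[
(1-\nu-\sigma)\ln[1+(1-\delta)g_{jj}P].
\]
Choosing $\delta$ small and then $\lambda$ large proves the first claim.

For the second claim, we let the two cells overlap only partly in time. Put $\theta=1/(1+\nu)\ge1/2$ and $\tau=m\dim\mathcal{T}/\theta$, for values of $m$ which make $\tau$ an integer. Cell $j$ sends $m$ copies of the above scheme through an isometry $\iota_j:\mathcal{T}\otimes\C^m\to\C^\tau$, with the power raised by $1/\theta$. We draw $\iota_1$ and $\iota_2$ independently and uniformly.

At station $1$, the desired signal occupies the projector $\Lambda=I_N\otimes\iota_1\iota_1^*$, of normalized trace $\theta$. The interference occupies a projector $\Pi$ of normalized trace $\nu\theta=1-\theta$. The joint normalized moments of the blocks $\Pi_{ll'}$ do not depend on $m$. By Schur's lemma, every block of $\Pi-(1-\theta)I$ has trace zero. By Voiculescu's theorem \cite{Voi}, $\iota_1\iota_1^*$ is asymptotically free from these blocks as $m\to\infty$. Expanding in blocks, we see that the normalized trace of every alternating product of $\Lambda-\theta I$ and $\Pi-(1-\theta)I$ tends to zero. Thus $\Lambda$ and $I-\Pi$ are asymptotically free projectors of normalized trace $\theta$. The same holds at station $2$, and we fix a sequence of realizations with both properties.

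The compression of $I-\Pi$ to $\Lambda$ then has the same limiting spectrum as $V^*V$, where $V$ is the $\theta n'\times\theta n'$ corner of a uniform $n'\times n'$ unitary matrix. The determinant of $V^*V$ is a product of independent beta variables with parameters $(\theta n'-i,n'-\theta n')$, $0\le i<\theta n'$. Hence
\begin{align*}
\frac{\E\ln\det V^*V}{\theta n'}&\to\int_0^1\ln\frac{\theta(1-u)}{1-\theta u}\,du\\
&=\ln\theta+\frac{1-\theta}\theta\ln(1-\theta)\ge\ln\frac\theta2 .
\end{align*}
We apply Jensen's inequality to the convex function $u\mapsto\ln(1+e^u)$, and allow for the exceptional eigenvalues by interlacing. As $m\to\infty$, each cell achieves at least
\[
\theta\ln[1+(1-\delta)P/2]-\sigma\ln(1+2P)-o(1).
\]
Since $\theta\to d/(d+1)$ and $\ln(1+2P)\le4\ln(1+P/2)$, this gives the symmetric corner. For the other corners, one cell is silent and the other sends white symbols. The eigenvalue bound with $d=1$ and $\lambda=\beta\mu$ then applies, with nothing projected out. Time sharing between blocks completes the proof.
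\end{IEEEproof}

For two cells with unit gains, define
\begin{align*}
\underline{\mathcal{C}}&=\sup_\tau\liminf_{L\to\infty}\max_{\Rl}(R_1+R_2),\\
\overline{\mathcal{C}}&=\sup_\tau\limsup_{L\to\infty}\max_{\Rg}(R_1+R_2).
\end{align*}
Theorems~\ref{upper} and \ref{lower} give the precise form of (\ref{stair}).

\begin{corollary}
Let $d\ge1$ be an integer. Along any sequence $(M,N,\beta)$ with $\beta\mu^d\to\infty$ and $\beta\mu^{d+1}\to0$, and for every $P$,
\begin{align*}
\liminf\underline{\mathcal{C}}&\ge\frac{2d}{d+1}\ln(1+P/2),\\
\limsup\overline{\mathcal{C}}&\le\frac{2d}{d+1}\,[\ln(1+P)+7].
\end{align*}
\end{corollary}

The pre-log factor is thus $1,\ 4/3,\ 3/2,\ 8/5,\ldots$ on successive steps, and knowledge of the other users' fading does not change it. Without fading knowledge, the two stations are statistically identical and each can decode both cells. The sum rate in $\mathcal{R}_0$ is then at most $\ln(1+2P)$. The second step exceeds this value at large $P$, for every $L$, so the exponent $2$ of $\mu$ in Theorem~\ref{collapse} is best possible.

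\section{Conclusion}
We determined how the load governs interference alignment in MIMO-CDMA with block Rayleigh fading and private spreading sequences. When $\mu\to0$ and $\beta\mu^2\to0$, adapting a code to one's own fading gains nothing to first order, in any fixed network. For two cells with equal gains, in the many-user limit and with the best coherence time, each further factor $N/M$ in the load raises the spectral efficiency by one step, which we identified up to an absolute constant.

Some cases remain open. We have not treated the transitions $\beta\asymp\mu^{-d}$. For $d\ge2$ our converse takes $L\to\infty$ at a fixed coherence time, so it does not cover channels without spreading. Our schemes use a coherence time of at least $\dim\mathcal{T}$, which is of order $N^{(d-1)J}$, and we do not know the shortest one that suffices.

\end{document}
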